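# The Communication Cost of Finding Dominant Frequencies in Decentralized Power Spectra Separation

Claude

*Autonomous unpublished manuscript*

***Abstract*—When every emitter dominates some frequency, power spectra separation reduces to finding these frequencies. We ask how much the sensors of a multi-hop network must communicate to find them. For $K$ emitters and $F$ frequency bins, successive projection sends about $KF$ numbers over each link of a spanning tree. We give a randomized protocol that sends $\widetilde O(F+K^2)$ bits per link of any connected network. It assumes a known lower bound $\sigma>0$ on the smallest singular value of the normalized channel matrix, and it tolerates column-wise errors of order $\sigma/\sqrt K$. The hidden factors are polynomial in the word length and polylogarithmic in the other parameters. We also prove a converse for a line of at least $K+1$ sensors, with $K\ge3$ and sufficiently large $F\ge K^2$. Even without noise, a protocol that sends $R$ messages over the middle link needs $\Omega(FK^{8^{1-R}})$ bits there in the worst case. In this regime the cost is therefore $F$ with feedback and $KF$ without it, up to logarithmic factors, and no constant number of feedback rounds removes the dependence on $K$.**

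***Index Terms*—Spectra separation, separable nonnegative matrix factorization, decentralized algorithms, communication complexity, sketching.**

## I. Introduction

Power spectra separation recovers the spectra of individual emitters from the mixtures observed by a set of receivers. Fu, Sidiropoulos and Ma [1] showed that unsynchronized single-antenna sensors suffice if the channel matrix has full column rank and each emitter is alone at some frequency. These *dominant frequencies* reveal the channel gains, and hence the spectra. They are also where the emitters can be localized.

In this application each sensor owns one row of the data matrix, whereas dominance is a property of columns. The sensors must therefore communicate. The decentralized algorithm of [1] exchanges $F\times F$ matrices between neighbors in every iteration. One can instead run the successive projection algorithm (SPA) over a spanning tree. Each of its $K$ steps evaluates a linear functional at all $F$ frequencies, so every tree link carries about $KF$ numbers. Is one spectrum's worth of traffic per emitter really needed?

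The underlying problem, separable nonnegative matrix factorization, has a large literature. It is solvable in polynomial time [2], and SPA is robust to noise [3]. Enclosing ellipsoids improve the robustness [4]–[6]; see [7] for a recent account. Among scalable methods, [8] compresses row-partitioned data to an $F\times F$ factor, and [9] uses a low-rank sketch followed by one linear optimization over all columns per vertex. None of these works gives $o(KF)$ traffic per link, and we know of no published communication lower bound for the problem.

**Contributions:** Our first contribution is a protocol with $\widetilde O(F+K^2)$ bits per link, under the rank and noise conditions of Section II. For $F\ge K^2$, finding all $K$ dominant frequencies thus costs about as much as aggregating one spectrum. The protocol finds half of the remaining emitters at once, by asking a different question at each frequency.

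Our second contribution is a lower bound for arbitrary randomized protocols, for every number of messages across a balanced cut. On a line with $F\ge K^2$, it shows that our protocol is optimal up to logarithmic factors and that feedback saves a factor of about $K$. It also shows that $\Omega(\log\log K)$ messages are needed to reach $F\,\mathrm{polylog}(K)$ bits.

Several ingredients are borrowed. The use of ellipsoids comes from [4], [5], the coordinate updates follow [10], and sketching inside ellipsoid computations appears in [11]. Sampling violated constraints is in the spirit of [12], and our last step resembles the clean-up pass of [13]. The converse combines the Hellinger argument of [14] for the $\ell_\infty$ distance problem with round elimination [15]. Related lower bounds on adaptivity appear in [16], [17].

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_{1\to1}$ the largest column $\ell_1$-norm. The symbol $^\dagger$ denotes the pseudoinverse, $e_k$ is the $k$th unit vector, and $[n]=\{1,\dots,n\}$.

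## II. Decentralized Identification of Dominant Frequencies

### A. Signal and Network Model

We start from the column-normalized model of [1],
$$\bar G=\bar B\bar S+V\in\mathbb R^{N\times F}.$$
Sensor $n$ holds row $n$ of $\bar G$. The matrix $\bar B\in\mathbb R^{N\times K}$ contains the channel gains, $\bar S$ the normalized spectra, and $V$ the errors. Normalization itself costs $O(F)$ numbers per link. The entries of $\bar G$ are multiples of $2^{-b}$ in $[-1,1]$. We assume:

**(A1)** $\bar S\ge0$, its columns sum to at most one, and for each $k$ there is a frequency $f_k$ with $\bar S_{:,f_k}=e_k$.

**(A2)** $\|\bar B_{:,k}\|\le1$ for all $k$, the $K$th singular value of $\bar B$ is at least $\sigma>0$, and $\|V_{:,f}\|\le\epsilon$ for all $f$.

Repeated and nearly repeated columns are allowed. The sensors know $N,F,K,b,\sigma$, a failure probability $\delta\le1/2$, and a rooted spanning tree of the network. Local computation is free. A *round* is one broadcast down the tree followed by one aggregation up the tree. Put
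$$L=b+\log_2\frac{NF}{\sigma\delta}.$$
A *word* is $O(L)$ bits, and $\widetilde O$ hides powers of $L$.

### B. Proposed Approach

Fix $\gamma=10^{-8}$ and a sufficiently small absolute constant $c_0$. Let
$$\eta=4c_0/\sqrt K,\qquad \rho=3\eta/\sqrt\gamma .$$
Let $m$ be a sufficiently large constant multiple of $K+L$. Sensor $n$ privately draws column $\phi_n$ of a random sign matrix $\Phi\in\{\pm1\}^{m\times N}$. The protocol works with the vectors
$$y_f=\frac{2}{\sigma\sqrt m}\,\Phi\bar G_{:,f}\in\mathbb R^m .$$
No sensor holds them, but the root can access them in three ways.

- *Query.* The root rounds a vector $\ell$ to $O(L)$ bits per entry and broadcasts it. Adding the numbers $(\ell^T\phi_n)\bar G_{n,f}$ along the tree gives $\ell^Ty_f$ exactly for the rounded $\ell$. This costs $m$ words per link, plus one word for each requested $f$.
- *Fetch.* The root learns $y_f$ exactly for $m$ words.
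- *Sketch.* Let $z_f=Zy_f$, where the root knows $Z$ and $\|Z\|=O(1)$, and put $z_0=0$. The root draws a fresh sign matrix $\Pi$ with $d=O(L)$ rows and queries the rows of $\Pi Z/\sqrt d$. With high probability it obtains numbers $D(f,g)$ such that
$$\big|D(f,g)-\|z_f-z_g\|\big|\le\gamma\|z_f-z_g\|+\eta \tag{1}$$
for all requested $f,g$, including $g=0$. The term $\eta$ covers rounding.

The root maintains a set $\mathcal J$ of accepted frequencies and weights $w\in\mathbb R_+^F$ supported on fetched columns. Let $P$ project onto the orthogonal complement of $\{y_j\}_{j\in\mathcal J}$, and define
$$x_f=Py_f,\qquad M=\gamma I+\sum_fw_fx_fx_f^T,\qquad z_f=M^{-1/2}x_f. \tag{2}$$
These quantities always refer to the current $w$ and $\mathcal J$.

Each phase first adjusts $w$ until the $z_f$ nearly fit in the unit ball and the total weight is barely more than the number of missing sources. Most missing vertices of the data simplex are then almost orthonormal and lie near fetched columns. The root groups the frequencies into disjoint cells around these columns and maximizes a different linear functional in each cell. A maximizer is accepted only if all its close competitors lie near it. Algorithm 1 gives the details.

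---

**Algorithm 1: Decentralized Dominant-Frequency Search**

Set $w=0$ and $\mathcal J=\emptyset$. While $r=K-|\mathcal J|>0$, run a *phase* consisting of Steps 1–5.

1. **Sweep.** Set $\mathcal V=[F]$ and repeat the following until $\mathcal V$ is empty.
   - Sketch $z_f$ for $f\in\mathcal V$, and delete each $f$ with $D(f,0)\le1+4\gamma$.
   - If $\mathcal V\neq\emptyset$, fetch a *batch* of $m$ independent uniform draws from $\mathcal V$. For each draw $f$ in turn, if $\|z_f\|>1+\gamma$, make the *update* $w_f\leftarrow w_f+1-\|z_f\|^{-2}$.
2. **Shrink.** If $\sum_fw_f>(1+8\gamma)r$, set $w\leftarrow(1-\gamma)w$ and return to Step 1.
3. **Form cells.** Among the $j$ with $w_j>0$ and $\|z_j\|\ge0.99$, choose a maximal set of *centers* whose vectors $z_j$ are more than $1/2$ apart. Sketch all $z_f$. The cell of center $c$ is $\{f:D(f,c)\le0.2\}$.
4. **Test.** In each cell, query scores $\chi_f$ with $|\chi_f-z_c^Tz_f|\le\eta$, and let $f(c)$ have the largest score. It *passes* if $D(f,f(c))\le140\rho$ for every $f$ in the cell with $\chi_f\ge\chi_{f(c)}-4\rho$.
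5. **Accept.** Fetch $\lceil r/2\rceil$ passing frequencies and add them to $\mathcal J$.

**Refinement.** Write $\mathcal J=\{j_1,\dots,j_K\}$ and $\hat H=[y_{j_1},\dots,y_{j_K}]$. Sketch all vectors $\hat H^\dagger y_f$. For each $k$, query row $k$ of $\hat H^\dagger$, rounded to within $\sigma/400$ in norm, on $\{f:D(f,j_k)\le0.2\}$. Broadcast the maximizer $\hat f_k$.

---

**Theorem 1:** *Assume (A1), (A2) and $\epsilon\le c_0\sigma/\sqrt K$. On any connected network, with probability at least $1-\delta$, Algorithm 1 uses $O(L^2)$ rounds and*
$$O\big((F+K^2+L^2)L^3\big)$$
*bits per link, and after relabeling its output satisfies*
$$\bar S_{k,\hat f_k}\ge1-16\epsilon/\sigma,\qquad k\in[K].$$
*In particular, if $\epsilon=0$ it returns one dominant frequency of every source.*

The proof is in Appendix A. Aborting when the budget is exceeded makes the cost bounds hold in the worst case.

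*Remark 1:* The theorem gives $\|\bar G_{:,\hat f_k}-\bar B_{:,k}\|\le\epsilon+32\epsilon\max_i\|\bar B_{:,i}\|/\sigma$. This is the order of error of centralized preconditioned SPA [4], [6]. Thus each sensor learns its own channel gains, and the saving in traffic does not worsen that order.

*Remark 2:* Without feedback, the sensors can aggregate every $y_f$ at the root, which then runs Algorithm 1 alone. This costs $\widetilde O(KF)$ bits per link.

## III. Limits of Decentralization

### A. A Lower Bound for Every Number of Messages

Split the sensors into two groups and make communication within each group free. Any network protocol then becomes a two-party protocol. A *message* is a maximal run of bits sent by one group. Shared randomness is allowed, and only one designated sensor has to output the $K$ frequencies.

**Theorem 2:** *There are absolute constants $c_1>0$ and $F_0$ with the following property. Let $K\ge3$, $F\ge\max(K^2,F_0)$ and $N\ge K+1$, and let each group contain at least $\lfloor(K+1)/2\rfloor$ sensors. Consider a protocol that exchanges at most $C$ bits in at most $R$ messages between the groups. Suppose that it finds a dominant frequency of every source, with probability at least $2/3$, on every instance satisfying (A1) and (A2) with $\epsilon=0$, $\sigma=F^{-3}$ and $b=\lceil3\log_2F\rceil$. Then*
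$$C\ge c_1F\,K^{8^{1-R}}.$$

The proof is in Appendix B. The hard instances are nonnegative and have unit column sums, so the bound also applies to unnormalized power spectra.

The idea is that the two groups hold matrices whose difference is small except for one spike in each row. The spikes mark the dominant frequencies. Most spikes are tall and cheap to find, while a few are short and expensive. The sensors cannot tell which rows deserve the expensive search until the cheaper searches have failed there.

### B. Consequences for a Line Network

On a line, all traffic between the two halves uses the middle link. Under the hypotheses of Theorem 2, its load in bits is bounded as follows.

| Messages on the link | Necessary | Sufficient |
|---|---|---|
| One (no feedback) | $\Omega(KF)$ | $\widetilde O(KF)$ |
| At most $R$ | $\Omega(FK^{8^{1-R}})$ | $\widetilde O(KF)$ |
| Unrestricted | $\Omega(F)$ | $\widetilde O(F)$, with $O(L^2)$ messages |

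*Remark 3:* A load of $F\,\mathrm{polylog}(K)$ forces $8^{1-R}\log K=O(\log\log K)$, and hence $R=\Omega(\log\log K)$. We do not claim that the exponent $8^{1-R}$ is sharp for $R\ge2$.

## IV. Conclusion

We studied the traffic needed to find the dominant frequencies when each sensor holds one mixed spectrum. On a line with $F\ge K^2$, and under the conditions of Theorem 2, the worst-case load is about $F$ bits with feedback and about $KF$ bits without it. The results are asymptotic. The constants are large and we report no experiments; for a handful of emitters, SPA on a tree remains cheaper. It remains open whether the $K^2$ term is needed when $F<K^2$, how many rounds are optimal, and what deterministic protocols can achieve.

## Appendix A: Proof of Theorem 1

We use a standard fact [18, Thm. 4.6.1]. A matrix with $d$ rows of independent $\pm1/\sqrt d$ entries preserves all norms in a fixed $k$-dimensional subspace within $1\pm\gamma$, with probability at least $1-\delta'$, once $d\ge C_\gamma(k+\log(1/\delta'))$.

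Hence (1) fails with probability at most $2^{-C'L}$ per sketch, where $C'$ is as large a constant as we wish. Except with the same probability, $\Phi/\sqrt m$ preserves norms within a factor of two on the range of $\bar B$ and on the columns of $V$. In that case
$$y_f=H\bar S_{:,f}+n_f,\qquad \sigma_{\min}(H)\ge1,\qquad\|H_{:,k}\|\le4/\sigma,\qquad\|n_f\|\le4\epsilon/\sigma\le\eta .$$
We assume these events and take a union bound at the end. Both $\eta\sqrt K$ and $\rho\sqrt K$ are constant multiples of $c_0$, so we may assume $\eta\sqrt K\le\gamma/20$ and $\rho\sqrt K\le\gamma$.

The invariant is that there is an injection $\pi:\mathcal J\to[K]$ with
$$\sum_{j\in\mathcal J}(1-\bar S_{\pi(j),j})^2\le1/400. \tag{3}$$
Let $\mathcal R=[K]\setminus\pi(\mathcal J)$ be the set of the $r$ missing sources.

### A. Projection Preserves the Model

**Lemma 1:** *Under (3), the matrix $A=PH_{:,\mathcal R}$ has $\sigma_{\min}(A)\ge0.8$. Moreover $x_f=Au_f+n'_f$, where $\|n'_f\|\le3\eta$ and*
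$$u_f=\sum_{k\in\mathcal R}\bar S_{k,f}\,e_k+\Big(1-\sum_{k\in\mathcal R}\bar S_{k,f}\Big)t_f,\qquad\|t_f\|_1\le\tfrac1{18}. \tag{4}$$

*Proof:* Replace column $\pi(j)$ of $H$ by $y_j$ for each $j\in\mathcal J$. The result is
$$\hat H=H(I+E)+N',\qquad\|E\|_F\le0.1,\quad\|N'\|_F\le0.01. \tag{5}$$
Thus $\sigma_{\min}(\hat H)\ge0.8$. Since $\|Au\|$ is the minimum of $\|\hat Hv\|$ over all $v$ with $v_{\mathcal R}=u$, the first claim follows.

Let $U=\bar S_{\pi(\mathcal J),\mathcal J}$. By (3), $\|U-I\|_{1\to1}\le1/10$, so $\|U^{-1}\|_{1\to1}\le10/9$. With $N_{\mathcal J}=[n_j]_{j\in\mathcal J}$, the equations $Py_j=0$ give
$$PH_{:,\pi(\mathcal J)}=-(A\bar S_{\mathcal R,\mathcal J}+PN_{\mathcal J})U^{-1}.$$
Substitute this into $Py_f$. Since $\|\bar S_{\mathcal R,\mathcal J}U^{-1}\|_{1\to1}\le\frac1{20}\cdot\frac{10}9$, we obtain (4), with noise at most $\eta+10\eta/9$. ∎

In particular, $\|u_f\|_1\le1$, all entries of $u_f$ are at least $-1/18$, and $u_{f_k}=e_k$ for $k\in\mathcal R$.

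### B. The Sweeps

Write $W=\sum_fw_f$ and $\tau_f=\|z_f\|^2$.

**Lemma 2:** *Suppose (3) holds at the start of a phase. When Step 3 is reached,*
$$\max_f\|z_f\|\le1+7\gamma,\qquad W\le(1+8\gamma)r. \tag{6}$$
*The first phase has $O(KL)$ updates and $O(L)$ sweeps. Every later phase has $O(r)$ updates and $O(1)$ sweeps.*

*Proof:* We have
$$\tau_f=\max_{0\ne v\in\operatorname{range}P}\frac{(v^Ty_f)^2}{\gamma\|v\|^2+\sum_gw_g(v^Ty_g)^2}.$$
So $\tau_f$ cannot increase when $w$ or $\mathcal J$ grows. By (1), a frequency deleted in Step 1 has $\|z_f\|\le1+7\gamma$, and a retained one has $\|z_f\|>1+\gamma$. This proves (6).

To count steps, consider the convex function
$$\Psi(w)=W-\ln\det(M/\gamma),\qquad \partial\Psi/\partial w_f=1-\tau_f .$$
By Lemma 1, the eigenvalues of $M-\gamma I$ beyond the $r$ largest sum to at most $9\eta^2W\le\gamma^2W$. Also $\|x_f\|\le5/\sigma$. Therefore
$$\sum_fw_f\tau_f=\operatorname{Tr}(I-\gamma M^{-1})\le r+\gamma W \tag{7}$$
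and
$$\ln\det\frac M\gamma\le r\ln\Big(1+\frac{25W}{\gamma\sigma^2r}\Big)+\gamma W\le r\ln\Big(1+\frac{50}{\gamma\sigma^2}\Big)+\Big(\frac12+\gamma\Big)W .$$
Hence $\Psi$ has a minimizer $w^\star\ge0$, and $\Psi(0)-\Psi(w^\star)=O(rL)$. Optimality gives $w_f^\star(1-\tau_f(w^\star))=0$, so (7) shows that its total weight satisfies $W^\star\le2r$.

A later phase starts with all $\tau_f\le2$ and $W\le6r$, because the previous value of $r$ was at most $3r$. By convexity, its initial gap is
$$\Psi(w)-\Psi(w^\star)\le\sum_f(1-\tau_f)(w_f-w_f^\star)\le W+W^\star\le8r .$$

An update has $\tau_f\ge1+2\gamma$, and it lowers $\Psi$ by $\ln\tau_f-1+1/\tau_f\ge\gamma^2$. A shrink has $r\le(1-4\gamma)W$. It lowers $W$ by $\gamma W$, and by (7) it lowers $\ln\det M$ by at most
$$\frac{\gamma(r+\gamma W)}{1-\gamma}\le\gamma(1-2\gamma)W .$$
So a shrink lowers $\Psi$ by at least $\gamma^2r$. Dividing the initial gaps by these decrements proves the lemma. ∎

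### C. Most Missing Sources Become Visible

Fix $w$ satisfying (6). Let $Q=M^{-1/2}A$ have columns $q_k$, and let $p_k^T$ be the rows of $Q^\dagger$. Then
$$\|z_f-Qu_f\|\le\rho,\qquad\|q_k\|\le1+8\gamma,\qquad\|p_k\|^2\ge1-16\gamma,$$
where the last bound uses $p_k^Tq_k=1$. Put $\theta=10^{-3}$. Call $k\in\mathcal R$ *good* if $\|q_k-p_k\|\le\theta$ and some $j$ with $w_j>0$ has $u_{k,j}\ge1-\theta$.

**Lemma 3:** *We have $\sum_k\|p_k\|^2\le2r$, and more than $r/2$ sources are good.*

*Proof:* The vector $p_k$ is the shortest solution of $Q^Tp=e_k$, and $M^{1/2}(A^\dagger)^Te_k$ is another solution. Hence $\|p_k\|^2\le[A^\dagger M(A^\dagger)^T]_{k,k}$. We have $\|A^\dagger\|\le2$, $\|A^\dagger x_f-u_f\|\le6\eta$ and $12\eta+36\eta^2\le\gamma$. Thus, for every $\mathcal E\subseteq\mathcal R$,
$$(1-16\gamma)|\mathcal E|\le\sum_{k\in\mathcal E}\|p_k\|^2\le6\gamma r+\sum_fw_f\sum_{k\in\mathcal E}u_{k,f}^2 . \tag{8}$$
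Taking $\mathcal E=\mathcal R$ and using (6) gives
$$\sum_k\|p_k\|^2\le(1+14\gamma)r,\qquad\sum_fw_f(1-\|u_f\|^2)\le30\gamma r .$$
It follows that
$$\sum_k\|q_k-p_k\|^2=\sum_k\big(\|q_k\|^2+\|p_k\|^2-2\big)\le31\gamma r .$$
So at most $0.31r$ sources fail the first condition.

Now let $\mathcal E$ be the set of sources failing the second condition. If $w_f>0$, then $|u_{k,f}|\le1-\theta$ for $k\in\mathcal E$, and so
$$\sum_{k\in\mathcal E}u_{k,f}^2\le\frac1\theta\sum_k|u_{k,f}|(1-|u_{k,f}|)\le\frac{1-\|u_f\|^2}{\theta}.$$
Then (8) gives $|\mathcal E|\le0.01r$. ∎

### D. The Acceptance Test

**Lemma 4:** *For each center $c$, let $k(c)\in\mathcal R$ maximize $z_c^Tq_k$.*

*(i) The map $c\mapsto k(c)$ is injective.*

*(ii) If $f(c)$ passes, then $1-\bar S_{k(c),f(c)}\le160\rho\|p_{k(c)}\|$.*

*(iii) At least $\lceil r/2\rceil$ frequencies pass.*

*Proof:* By (1), each cell lies within distance $0.21$ of its center, so the cells are disjoint. Fix $c$, and write $k=k(c)$ and $\mu=z_c^Tq_k$. We have $|z_c^TQt_f|\le0.06$ and $z_c^TQu_c\ge\|z_c\|^2-2\rho>0.9$. By (4),
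$$\mu\ge\|z_c\|^2-2\rho,\qquad z_c^TQu_f\le\mu\quad\text{for all }f.$$
Also $|\chi_f-z_c^TQu_f|\le2\rho$ within the cell.

(i) Since $z_c^Tz_{f_k}\ge\mu-2\rho$,
$$\|z_{f_k}-z_c\|^2\le(1+7\gamma)^2-\|z_c\|^2+8\rho\le0.15^2 .$$
So $f_k$ lies in the cell of $c$, and disjointness gives injectivity.

(ii) We have $\chi_{f_k}\ge\mu-2\rho\ge\chi_{f(c)}-4\rho$, so the test examines $f_k$. Passing implies $\|z_{f_k}-z_{f(c)}\|\le141\rho$. Hence
$$1-u_{k,f(c)}=p_k^TQ(e_k-u_{f(c)})\le143\rho\|p_k\| .$$
By (4), $1-u_{k,f}\ge\frac{17}{18}(1-\bar S_{k,f})$, which proves (ii).

(iii) Let $k$ be good, with witness $j$. Then $\|z_j-q_k\|\le3\theta$ and $\|q_k\|^2=1+q_k^T(q_k-p_k)\ge1-2\theta$, so $\|z_j\|\ge0.99$. By maximality, some center $c$ has $\|z_c-z_j\|\le1/2$, and thus $\|z_c-p_k\|\le0.504$.

For $i\ne k$ we have $|q_i^Tq_k|=|q_i^T(q_k-p_k)|\le2\theta$, so $\|q_k-q_i\|\le1.42$. Consequently
$$z_c^T(q_k-q_i)\ge1-0.504\cdot1.42>\tfrac14,\qquad z_c^T(q_k-Qt_f)\ge0.49-0.06>\tfrac14 .$$
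Hence $k(c)=k$, and (4) gives $z_c^TQu_f\le\mu-(1-\bar S_{k,f})/4$.

Every $f$ examined by the test has $\chi_f\ge\chi_{f_k}-4\rho$, so $z_c^TQu_f\ge\mu-8\rho$. Thus $1-\bar S_{k,f}\le32\rho$ and $\|z_f-q_k\|\le66\rho$. Any two such frequencies have $D\le140\rho$, so $f(c)$ passes. Distinct good sources give distinct centers, and Lemma 3 completes the proof. ∎

Extend $\pi$ by $\pi(f(c))=k(c)$. The values of $r$ over all phases sum to at most $2K$. By Lemmas 3 and 4, the left side of (3) therefore never exceeds $4\cdot160^2\rho^2K\le1/400$. This maintains the invariant through the $O(\log 2K)$ phases.

### E. Refinement and Cost

Label $\mathcal J$ so that $\pi(j_k)=k$. From (5), $\|\hat H^\dagger\|\le1.25$ and
$$\|\hat H^\dagger H-I\|=\|(E+\hat H^\dagger N')(I+E)^{-1}\|\le1/8 .$$
Thus $\hat H^\dagger y_{j_k}=e_k$ and $\|\hat H^\dagger y_{f_k}-e_k\|\le0.15$. The $K$ searched sets are therefore disjoint, and the $k$th contains $f_k$.

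The rounded row $\ell_k$ has norm at most $4/3$. The number $\ell_k^TH_{:,k}$ exceeds both zero and every $\ell_k^TH_{:,i}$, $i\neq k$, by at least $2/3$. Since $\ell_k^Ty_{\hat f_k}\ge\ell_k^Ty_{f_k}$,
$$\tfrac23(1-\bar S_{k,\hat f_k})\le2\cdot\tfrac43\cdot\frac{4\epsilon}\sigma ,$$
which is the claimed accuracy.

It remains to count the traffic. Call a batch *productive* if it makes at least $m/4$ updates. As long as at least half of $\mathcal V$ has $\|z_f\|>1+\gamma$, each draw causes an update with conditional probability at least $1/2$. The norms only decrease during a sweep. By a binomial tail bound, except with probability $e^{-m/8}$, a batch is either productive or the next deletion removes at least half of $\mathcal V$.

By Lemma 2 there are $O(L)$ sweeps and $O(KL/m)=O(L)$ productive batches. Each sweep has $O(L)$ other batches, and their sets $\mathcal V$ shrink geometrically. Hence there are $O(L^2)$ batches, sketches and rounds, and $O(FL)$ columns are sketched in total. These cost $O(FL^2+m^2L^2+mL^3)$ words per link.

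In Step 4 there are at most $r$ centers, and each frequency is queried at most once. So Steps 4 and 5 cost $O(F+rm)$ words per phase, and the final queries cost $O(F+Km)$. The total is $O((F+m^2)L^2)$ words. Finally, a union bound over the $O(L^2)$ random steps gives failure probability at most $2^{-L}\le\delta$. ∎

## Appendix B: Proof of Theorem 2

Notation introduced in Section II-B and Appendix A is not used here. Call the two groups Alice and Bob. Entropies are in bits, and $F_0$ is taken large enough throughout.

### A. Embedding a Spike Search

Let $1\le p\le(K-1)/2$, $n=F-K+p\ge0.9F$ and $Q=900F^2$. Suppose Alice and Bob hold integer $p\times n$ matrices with entries in $[Q,2Q]$ and columns $x_f$ and $y_f$. Call the pair *valid* if there are distinct $E_1,\dots,E_p\in[n]$ and heights $g_k>0$ with $\sum_k1/g_k\le1/4$ such that
$$y_{k,f}-x_{k,f}-g_k\mathbf 1[f=E_k]\in\{1,2\}\quad\text{for all }k,f .$$

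**Lemma 5:** *Without communicating, the parties can turn a valid pair into an instance as in Theorem 2 whose dominant frequencies in $[n]$ are exactly $E_1,\dots,E_p$, belonging to $p$ different sources that have no other dominant frequency.*

*Proof:* Let $A$ be the power of two in $[4pQ,8pQ)$. Append the public columns $(x,y)=(0,0)$ and $(Ae_k,Ae_k)$, $k\in[p]$. Map each column to
$$\tfrac12\big(x/A,\ 1-\mathbf 1^Tx/A,\ y/A,\ 1-\mathbf 1^Ty/A\big).$$
Alice's sensors hold the first $p+1$ rows and Bob's hold the others. Let $\bar B$ consist of the images of the $p+1$ public columns and of columns $E_1,\dots,E_p$.

The matrix with columns $y_{E_k}-x_{E_k}$ is $\operatorname{Diag}(g)+U$, with $U\in\{1,2\}^{p\times p}$. For any other $f\in[n]$, the map
$$\alpha\mapsto\operatorname{Diag}(g)^{-1}(y_f-x_f-U\alpha)$$
sends the box $0\le\alpha_k\le2/g_k$ into itself, because $0\le U\alpha\le\mathbf 1$ there. It therefore has a fixed point $\alpha\ge0$ with $\mathbf 1^T\alpha\le1/2$. The vector $\beta=(x_f-\sum_k\alpha_kx_{E_k})/A$ is nonnegative, $\mathbf 1^T\beta\le1/2$, and
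$$(x_f,y_f)=\sum_k\alpha_k(x_{E_k},y_{E_k})+\sum_k\beta_k(Ae_k,Ae_k).$$
Putting the remaining weight on $(0,0)$ proves (A1). Since $x_f\neq0$, column $f$ is not a vertex.

For (A2), take arbitrary real coefficients $\alpha,\beta$ and a coefficient $\mu$ for $(0,0)$. Let $v$ be their image under $\bar B$. Subtracting the $x$-rows from the $y$-rows gives $\|(\operatorname{Diag}(g)+U)\alpha\|_\infty\le4A\|v\|$. Also
$$\|U\alpha\|_\infty\le2\|\alpha\|_1\le\tfrac12\|\operatorname{Diag}(g)\alpha\|_\infty .$$
Hence $\|\alpha\|_1\le2A\|v\|$. The $x$-rows and the sum of all rows then give $\|\beta\|_1,|\mu|=O(A)\|v\|$. As $A=O(F^{5/2})$, we obtain $\sigma_{\min}(\bar B)\ge F^{-3}$ and the required word length.

Finally, add $K-2p-1$ sources, each with its own sensor and frequency. Give any remaining sensors zero rows. ∎

### B. The Hard Distribution

Fix sizes $p=p_0>\dots>p_J=1$, each at least twice the next. Draw a uniformly random chain
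$$I:\quad[p]=I_0\supset\dots\supset I_J,\qquad|I_j|=p_j,$$
and put $I_{J+1}=\emptyset$. Rows in $I_j\setminus I_{j+1}$ get height $g_k=8p_j^2$, so that $\sum_k1/g_k\le1/4$. The positions $E=(E_k)$ are independent and uniform in $[n]$.

Inputs are generated modulo $Q$. Each entry $e\in[p]\times[n]$ independently gets a uniform *state* on the following cycle of length $2Q$, where $a\in\mathbb Z_Q$:
$$\cdots\to\{a-1,a\}\times\{a\}\to\{a\}\times\{a,a+1\}\to\{a,a+1\}\times\{a+1\}\to\cdots$$
A state is a set of two pairs. Consecutive states share a pair, and two steps along the cycle translate both coordinates by one.

The product of all the states is a box of input pairs. Under the law $\mathbb P_j$, we translate Bob's side of this box by $g_k$ at entry $(k,E_k)$, for every $k\notin I_j$. Call the resulting box $\mathcal X\times\mathcal Y$. The input $(X,Y)$ is uniform on it, and is selected by independent fair bits $\xi_e$, one per entry. Thus $\mathbb P_0$ has no spikes and $\mathbb P_{J+1}$ has all of them.

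Using representatives in $\{0,\dots,Q-1\}$, the parties set $x=Q+X$ and $y=Q+1+Y$. Under $\mathbb P_{J+1}$ this pair is valid unless two positions $E_k$ coincide or an entry wraps around. These events have probabilities at most $p^2/(2n)\le0.14$ and $(pn+8p^3)/Q\le0.01$.

By Lemma 5 we can therefore fix the protocol's coins so that its output contains every $E_k$ with probability at least $\frac23\cdot0.85>\frac12$ under $\mathbb P_{J+1}$. The protocol is now deterministic.

The inputs consistent with a partial transcript $T=t$ form a rectangle $\mathcal A_t\times\mathcal B_t$. Given the box and $t$, the matrices $X$ and $Y$ are independent and uniform on $\mathcal X\cap\mathcal A_t$ and $\mathcal Y\cap\mathcal B_t$. The normalized entropy loss of row $k$ therefore splits as
$$1-\tfrac1nH(\xi_{k,:}\mid\mathcal X,\mathcal Y,T=t)=\lambda_k^A(\mathcal X,t)+\lambda_k^B(\mathcal Y,t), \tag{9}$$
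where the box is fixed and both terms lie in $[0,1]$.

Let $\Delta_j(T)$ be the expectation of (9) under $\mathbb P_j$, averaged over $k\in I_j$. For a fixed box, the mean of (9) over $t$ is the mutual information between $\xi_{k,:}$ and $T$, divided by $n$. The rows of $\xi$ are independent, so a transcript of at most $C$ bits satisfies
$$\Delta_j(T)\le\frac{C}{p_jn}. \tag{10}$$

### C. Spikes in Poorly Described Rows Go Unnoticed

**Lemma 6:** *For any transcript $T$ of a deterministic protocol, the laws of $(I,E,\mathcal X,T)$ under $\mathbb P_j$ and $\mathbb P_{j+1}$ are within total variation distance $64p_j^3\sqrt{\Delta_j(T)}$. The same holds for $(I,E,\mathcal Y,T)$.*

*Proof:* We adapt the argument of [14]. Let $h$ be the Hellinger metric, with $h^2(\Pi,\Pi')=1-\sum_t\sqrt{\Pi(t)\Pi'(t)}$. Total variation distance is at most $\sqrt2\,h$. Let $\Pi_{\mathcal X,\mathcal Y}$ be the law of $T$ on a given box, and let $\iota_e$ be the mutual information between $\xi_e$ and $T$ on that box.

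Conditioning on a value of $\xi_e$ multiplies $\Pi_{\mathcal X,\mathcal Y}(t)$ by $1+\omega_t$, where $|\omega_t|\le1$ and $\mathbb E\omega_T=0$. Since $\sqrt{1+\omega}\ge1+\omega/2-\omega^2/2$, the squared Hellinger distance to the conditioned law is at most $\mathbb E\omega_T^2/2$. By Pinsker's inequality, this is at most $\iota_e$. Consecutive states share a pair, so moving entry $e$ one step along the cycle changes the law of $T$ by at most $\sqrt{\iota_e}+\sqrt{\iota_e'}$ in $h$. Here $\iota_e'$ refers to the new box.

Fix $I$ and $E$, and let $s$ be the matrix of spikes in the rows $I_j\setminus I_{j+1}$. Translating both sides of the box by $s$ takes $2s_e$ steps at each entry $e$. Every intermediate box has the same law under $\mathbb P_j$, because the states are uniform. Averaging also over $I$ and $E$ gives
$$\mathbb E\,h(\Pi_{\mathcal X,\mathcal Y},\Pi_{\mathcal X+s,\mathcal Y+s})\le4\cdot8p_j^2\,\mathbb E\sum_{k\in I_j}\sqrt{\iota_{(k,E_k)}}\le32p_j^3\sqrt{\Delta_j(T)} . \tag{11}$$
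The last step uses Jensen's inequality and two facts. Under $\mathbb P_j$, the positions $E_k$ with $k\in I_j$ are uniform given $I$ and the box. Also, $\sum_f\iota_{(k,f)}$ is at most the information in $T$ about the whole row $\xi_{k,:}$.

By the rectangle property, $\Pi_{\mathcal X,\mathcal Y}(t)=u_tv_t$, where $u_t$ depends only on $\mathcal X$ and $v_t$ only on $\mathcal Y$. Use primes for the translated sides. Then
$$\sum_t\sqrt{u_tv_tu_t'v_t'}\le\sum_t\frac{u_t+u_t'}2\sqrt{v_tv_t'}\le\frac12\sum_tu_t\sqrt{v_tv_t'}+\frac12 .$$
This says that
$$h^2(\Pi_{\mathcal X,\mathcal Y},\Pi_{\mathcal X,\mathcal Y+s})\le2h^2(\Pi_{\mathcal X,\mathcal Y},\Pi_{\mathcal X+s,\mathcal Y+s}).$$
The box $(\mathcal X,\mathcal Y+s)$ has law $\mathbb P_{j+1}$, so (11) proves the first claim. By translation invariance, $(\mathcal X-s,\mathcal Y)$ also has law $\mathbb P_{j+1}$. The same argument with the sides exchanged proves the second claim. ∎

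**Lemma 7:** *The complete transcript $T$ satisfies $\Delta_J(T)>2^{-16}$.*

*Proof:* Suppose otherwise. Append the output, a list of $K$ indices, to $T$. This raises $\Delta_J$ by at most $K\log_2F/n\le2^{-16}$. Write $I_J=\{k\}$. Under $\mathbb P_J$, the position $E_k$ is independent of the output, so it appears there with probability at most $K/n\le0.1$. By Lemma 6, the probability under $\mathbb P_{J+1}$ is at most $0.1+64\cdot2^{-15/2}<1/2$. This contradicts the choice of the coins. ∎

### D. One Message Gains at Most One Level

Let $T_j$ consist of the first $j$ messages, padding with empty messages if necessary. Put $\Delta_j=\Delta_j(T_j)$, so that $\Delta_0=0$.

**Lemma 8:** *For $0\le j<J$,*
$$\Delta_{j+1}\le128p_j^3\sqrt{\Delta_j}+\frac C{p_jn}.$$

*Proof:* Suppose Alice sends message $j+1$; the other case is symmetric. Condition on $I$, the box, and $T_j=t$.

The transcript $T_{j+1}$ is a function of $t$ and $X$, and $X$ is uniform on $\mathcal X\cap\mathcal A_t$. So the conditional mean of $\lambda_k^A(\mathcal X,T_{j+1})$, averaged over $k\in I_{j+1}$, is a function of $(I,\mathcal X,t)$ alone. Alice's message leaves $\mathcal B_t$ unchanged, so the corresponding average of $\lambda^B_k$ is a function of $(I,\mathcal Y,t)$ alone.

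Both functions take values in $[0,1]$, and they are the same functions under $\mathbb P_j$ and $\mathbb P_{j+1}$. Applying both parts of Lemma 6 to $T_j$ shows that replacing $\mathbb P_{j+1}$ by $\mathbb P_j$ changes the mean of their sum by at most $128p_j^3\sqrt{\Delta_j}$.

Under $\mathbb P_j$, given $I_0,\dots,I_j$, the set $I_{j+1}$ is a uniform subset of $I_j$ independent of the box and the inputs. The mean of the sum under $\mathbb P_j$ is therefore $\Delta_j(T_{j+1})$, and (10) bounds it. ∎

### E. Choice of the Parameters

First take $J=0$ and $p=1$. Lemma 7 and (10) give
$$C>2^{-16}n \tag{12}$$
for any number of messages.

Next let $q=\lfloor((K-1)/2)^{8^{1-R}}\rfloor$, so that $q\ge K^{8^{1-R}}/6$. If $q<2^{32}$, then (12) proves the theorem. Otherwise take $J=R$, $p_R=1$, and
$$p_j=q^{8^{R-1-j}},\qquad0\le j<R .$$

Suppose that $C\le\kappa n$, where $\kappa=2^{-17}q\ge2^{15}$. We claim that $\Delta_j\le2\kappa/p_{j-1}$ for $1\le j\le R$. Lemma 8 gives this for $j=1$. If it holds for some $j<R$, then $p_{j-1}=p_j^8$, and Lemma 8 yields
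$$\Delta_{j+1}\le\frac{128\sqrt{2\kappa}+\kappa}{p_j}\le\frac{2\kappa}{p_j}.$$
Thus $\Delta_R\le2\kappa/q=2^{-16}$, contradicting Lemma 7. We conclude that $C>2^{-17}qn$, which proves the theorem. ∎
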